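# Upper and Lower Bounds for Learning Deep Determinate Horn Clauses from Independent High-Entropy Facts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Determinate Horn clauses of bounded arity are efficiently learnable at constant depth. Kietz showed that without the depth bound their consistency problem is PSPACE-hard, already for binary predicates. We show that the depth bound can be dropped when the facts in an example are independent and uncertain enough. Precisely, we assume that determinate predicates are total functions, that each function value has min-entropy at least 4 log s + log(200/(γε)), and that every other fact is false with probability at least γ. Here s is the size of the target and ε the permitted error. Under every such distribution, a determinate clause with binary predicates is PAC-learnable in polynomial time, whatever its depth.

For any fixed arity, the cost is governed by a graph parameter, the width w, which is always O(√s). Bounded width gives polynomial time. On uniformly random examples with n ≥ 400s⁴ constants and n predicates of each type, every shape of one-test clause has statistical query complexity n^{Θ(w)}. With entropy only (1−η) log s, even chain clauses are as hard to predict as Boolean formulas under the uniform distribution.

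**Keywords:** Inductive Logic Programming, PAC-Learning, Product Distributions, Statistical Queries.

## 1 Introduction

The classical tractable case of Inductive Logic Programming (ILP) is that of ij-determinate clauses, whose depth i and arity j are constants [17, 10]. Kietz [16] asked whether this restriction can be relaxed. He wrote a finite automaton as an example and a word as a *chain clause*

head(X₀) ← a₁(X₀,X₁), …, a_ℓ(X_{ℓ−1},X_ℓ), final(X_ℓ),

and deduced that consistency is PSPACE-hard once the depth is free. Cohen [7, 8] added cryptographic lower bounds that hold for any representation of the hypothesis.

These reductions use examples whose facts are carefully coordinated. They leave open whether depth is an obstacle by itself. We study the case in which the facts vary independently.

**Definition 1 (Examples).** Fix j ≥ 2. A signature has r symbols of two kinds: *function symbols* of arity at most j−1, and *test symbols* of arity 1 to j. A function symbol of arity k stands for a predicate with k inputs and one output. The arguments of the head are treated as function symbols of arity 0.

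A *cell* is a symbol together with a tuple of arguments from [n] = {1,…,n}. An *example* A gives every function cell c a value A(c) ∈ [n], and every test cell a value A(c) ∈ {0,1}.

As in [16], an example is thus a ground clause that carries its background facts in its body. An automaton is the case of one head argument, unary function symbols and one unary test symbol.

**Definition 2 (Learning from independent facts).** A *(p,γ)-distribution* is a distribution on examples such that

- the cells are independent,
- no function cell takes any one value with probability above p, and
- every test cell is 0 with probability at least γ.

We write μ_c for the law of the cell c. These laws may all be different, and the learner does not know them. It receives independent examples, each labelled Y = 1 if the target covers it and Y = 0 otherwise.

We prove three results. In this summary γ and the permitted error are constants, and s is the size of the target.

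1. If p is below a small multiple of s⁻⁴, then determinate clauses of bounded *width* are learnable in polynomial time at any depth (Theorem 6). All determinate clauses with binary predicates have width at most 2.
2. For learners that use statistical queries, width is exactly the obstacle. Under the uniform distribution, with a large signature, every shape of test of width w costs n^{Θ(w)} (Theorem 15, Corollary 17).
3. If p may be as large as s^{η−1}, for any fixed η > 0, then chain clauses are cryptographically hard (Theorem 18).

The algorithm builds a clause backwards, from its last literals towards the head. One signed count reveals whether a given fragment is the end of the target, although nothing is yet known about the literals that connect it to the head.

Throughout, constants in O(·) may depend on j, and logarithms are binary.

## 2 Restrictions on Determinate Clauses

**Definition 3 (Determinate clauses).** Clauses are non-recursive and contain no constants. A clause is *determinate* if its body can be ordered so that every variable of a literal has occurred before, except possibly the output of a function literal.

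Each variable then denotes a term over the function symbols. The clause asserts some ground atoms, called its *tests*, and possibly some equations between distinct terms. A *definition* is a finite set of determinate clauses. It covers an example if one of its clauses does.

The *size* s of a definition is the number of its distinct tests and terms, subterms included. Its *depth* i is the largest nesting depth of a term, where symbols of arity 0 have depth 0. Its *multiplicity* m is the largest number of its tests that share a test symbol.

The size is at most the arity of the head plus the number of body literals. The chain clause above has the single test final(a_ℓ(…a₁(x)…)).

At constant depth one can list all possible tests and learn propositionally [10]. The list grows exponentially with i for j = 2, and doubly exponentially for j ≥ 3. Other positive results restrict the background knowledge to special structures such as forests [11], or use membership queries [4]. We know of no earlier polynomial algorithm for deep chain clauses on uniformly random automata.

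The closest average-case result is negative. Wang et al. [19] prove a statistical query lower bound for a composition task on random permutations, whose entries are not independent. Learning a random automaton from labelled words [5] is a different problem, with target and example exchanged.

We replace depth by the following parameter.

**Definition 4 (Tops and width).** The *graph* of an atom α has as nodes α itself, called the *root*, and its distinct subterms. Arcs lead from a node to its immediate subterms, called its *children*. Nodes other than variables are *gates*.

A *top* is a set K of gates that contains the root and in which every node is reachable from the root within K. Its *holes* are the children of nodes of K that lie outside K. They form the set ∂K.

Let α be ground, with node set V. Its *width* is the least w with this property: every top Z ≠ V contains a top K that has at most w holes, at least one of them outside Z. The width of a definition is the largest width of its tests.

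One may think of Z as the part of a test that is already known. Width w says that some unknown node can always be reached with at most w loose ends.

A union of tops is a top, and ∂(K ∪ K′) ⊆ ∂K ∪ ∂K′. A top consists of the nodes reachable from the root without entering its holes. So a graph with s nodes has at most s^h tops with exactly h holes.

Recall the pebble game. One may remove a pebble at any time, and place one on a node all of whose children are pebbled. The number of pebbles needed to reach the root measures the registers needed for evaluation.

**Lemma 5.** *Let α be a ground atom with s nodes, depth i and width w. Then*

- *(a) w ≤ j + i(j−2), so that w ≤ 2 if j = 2;*
- *(b) w is at most the number of pebbles needed for α;*
- *(c) w ≤ 2√(js) + j.*

*Proof.* Let Z ≠ V be a top.

(a) Let K be a path in Z from the root to a node with a child outside Z. The root has at most j children. Each of the at most i further nodes removes one hole and adds at most j−1.

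(b) Let X₀ = ∅, …, X_T be the pebbled sets up to the moment before the root is first pebbled. Let K_t be the set of nodes reachable from the root without entering X_t. Then ∂K_t ⊆ X_t, K₀ = V and K_T = {root}.

Take the last t with K_t ⊄ Z. The next move places a pebble on some node v whose children are in X_t, so K_t = K_{t+1} ∪ {v}. Thus K_{t+1} ⊆ Z has the hole v ∉ Z.

(c) Let root = v_ℓ, …, v₁, v₀ be a shortest path to V∖Z, and put b = ⌈√(s/j)⌉. If ℓ ≤ b, take K = {v_ℓ,…,v₁}, which has at most bj holes.

Otherwise let L_d be the set of nodes whose distance to V∖Z is d. Some d in [b] has |L_d| ≤ s/b. Let K consist of v_d,…,v₁ and all nodes reachable from the root within the nodes of distance greater than d. Every hole of K is in L_d or is a child of one of v_d,…,v₁, and v₀ is a hole. So there are at most s/b + bj holes. ∎

For j = 3, bounds (a) and (c) are tight up to constant factors, by Cook's argument for pyramids [9]. Take the nodes (a,b) with a,b ≥ 0 and a+b ≤ i. Above the last row, let (a,b) have the children (a+1,b) and (a,b+1). Let Z omit the last row. A top in Z with a hole outside Z contains the first i nodes of a path to the last row. From each of them, the straight line in the direction not taken meets a hole. These i lines are disjoint, so w ≥ i.

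## 3 Learnability of Determinate Horn Clauses

Call a definition *ε-irredundant* if each of its clauses is, with probability at least ε, the only one that covers the example. For a single clause this just says that positive examples have probability at least ε.

**Theorem 6.** *There is an algorithm with the following property. It is given ε, γ, δ and bounds s, i, w, m ≥ 1 on the size, depth, width and multiplicity of the target definition. Suppose the examples come from a (p,γ)-distribution with*

p ≤ γε/(100s⁴),

*and the target is ε-irredundant. Then the target has no equations, and with probability at least 1−δ the algorithm outputs exactly its set of tests. Time and sample size are r^{O(1)} n^{O(h)} log(2/δ), where*

h = min{ i, w·log(2m), w·4^w }.

The proof has a statistical part, which decides whether a fragment occurs at the end of some test, and a combinatorial part, which assembles the fragments. The statistic is a signed subgraph count, a device known from random graph testing [3]. Growing detectable pieces step by step is familiar from Fourier-based learning [13, 1].

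**Definition 7 (Patterns).** A *pattern* is an atom that may contain variables, taken up to renaming of the variables. For a top K of an atom α, let α[K] be the pattern obtained by replacing each hole by its own variable. A pattern Q *fits* a ground atom α if Q = α[K] for some top K.

Equivalently, some substitution turns Q into α and keeps distinct nodes distinct. This substitution is unique. A pattern with more than s nodes fits no test, so we consider only patterns with at most s nodes.

**Definition 8 (Signed count).** Let Q have h variables. Take a directed spanning tree of its graph, and let T consist of the root and the tree paths to the variables. *Mark* the root, the T-parents of the variables, and the nodes with at least two children in T. At most 2h+1 gates are marked.

An *assignment* τ maps the non-root nodes of Q injectively to [n], and gives the root the truth value 1. The *cell* c_τ(g) of a gate g is its symbol applied to the values of its children. Distinct gates have distinct cells. For two examples A and A′ put

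Φ_Q(A,A′) = Σ_τ ∏_{g unmarked} [A(c_τ(g)) = τ(g)] · ∏_{g marked} ( [A(c_τ(g)) = τ(g)] − [A′(c_τ(g)) = τ(g)] ),

where [·] denotes the indicator of a statement.

Expanding the last product gives at most 2·4^h signed sums. In each of them, the values of the variables determine the only assignment that can contribute. Hence |Φ_Q| ≤ 2(4n)^h, and Φ_Q can be computed in time (4n)^h s^{O(1)}.

Now let A and A′ be independent examples, and let Y be the label of A. For a test α of the target, let c_α be the cell that it reads in A, and put

ω_α = E[ Y·(A(c_α) − A′(c_α)) ].

The next lemma is the main step. Its error term does not depend on the number of variables of Q.

**Lemma 9.** *If 4s³p ≤ 1, then for every pattern Q with at most s nodes,*

| E[Y·Φ_Q] − Σ_{tests α fitted by Q} ω_α | ≤ 13s⁴p.

*Proof.* **The trace.** Evaluate all terms and tests of the target in A, from the bottom up. Let the *trace* σ be the restriction of A to the cells that are read. It determines Y and every c_α.

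The trace equals a given σ exactly when A agrees with σ. So, conditioned on σ, the other cells of A and all cells of A′ are independent and have their original laws.

Let X be the set of values of the function cells of σ. Then |X| ≤ s, and every argument of a cell of σ lies in X. Let κ be the number of function cells of σ minus |X|. A newly read function cell repeats an earlier value with conditional probability at most sp, and κ counts these repetitions. Therefore

Pr[κ > 0] ≤ s²p and E[2^κ] ≤ (1+sp)^s ≤ 1 + 2s²p. (1)

If κ = 0, then by induction distinct terms of the target have distinct values.

A *selector* chooses for each v ∈ X one function cell of σ with value v. Since t ≤ 2^{t−1} for integers t ≥ 1, there are at most 2^κ selectors.

**Cancellation.** Fix σ and τ. The factors of the summand for τ involve distinct cells, so they are conditionally independent. If the cell of a marked gate is outside σ, its factor has mean 0.

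We may therefore restrict the sum to *anchored* assignments, in which every marked gate has its cell in σ. For these, the conditional mean of the summand is W(τ) = ∏_g λ_g. Writing c = c_τ(g) and v = τ(g), we have

- λ_g = μ_c(v) if g is unmarked and c is outside σ;
- λ_g = [σ(c) = v] if g is unmarked and c is in σ;
- λ_g = [σ(c) = v] − μ_c(v) if g is marked.

Say that a non-root gate *follows* if c is in σ and σ(c) = v. Say that it *jumps* if it does not follow but v ∈ X. We use this observation repeatedly:

(∗) If the cell of a gate is in σ, then each gate among its children follows or jumps.

**Assignments with jumps.** Fix a set F of k non-root gates. We bound the sum of |W(τ)| over the anchored τ whose set of jumps is F.

The *segment* of a marked non-root gate is the path in T that starts just below its nearest marked proper ancestor and ends at the gate itself. Segments are disjoint, because T branches only at marked gates. Call a marked non-root gate *loose* if its segment meets F. At most k gates are loose. By (∗), every gate on a segment that avoids F follows.

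First we count the possible values of the variables. As τ is injective, some selector chooses the cell of every following gate. Specify such a selector, the cell of the root, and the cells of the loose gates. There are at most 2^κ s^{k+1} ways to do so.

These data determine the cells of all marked gates, from the root downwards. Indeed, along a segment that avoids F, the cell of the parent gives the value of a gate, and the selector then gives its cell. Every variable is a child of a marked gate, so its value is determined too.

Next fix the values of the variables and sum over the values of the gates. Whatever the values of its children, the sum of |λ_g| over the admissible values of a gate g is

- at most sp if g ∈ F, since then v ∈ X and |λ_g| ≤ μ_c(v);
- at most 2 if g is loose and not in F;
- at most 1 otherwise, since g is then unmarked, or the root, or must follow.

Summing out parents before their children gives at most (2sp)^k. Altogether,

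Σ_{τ with jump set F} |W(τ)| ≤ s·2^κ·(2s²p)^k. (2)

There are at most s^k sets F of size k. So the assignments with at least one jump contribute at most

s·2^κ Σ_{k≥1} (2s³p)^k ≤ 4s⁴p·2^κ.

**Assignments without jumps.** By (∗), all their non-root gates follow. By (2), they contribute at most s·2^κ in absolute value.

Suppose κ = 0. The cell of the root is then c_α for a unique test α. Send each non-root node u of Q to the unique term of the target with value τ(u). This map is injective. It preserves symbols and children, because all non-root gates follow. So Q fits α.

Conversely, each test fitted by Q yields exactly one such assignment. Its weight is σ(c_α) − μ_{c_α}(1) times at most s factors from [1−p, 1]. The weight therefore differs from σ(c_α) − μ_{c_α}(1) by at most sp.

**Summing up.** We have ω_α = E[Y·(σ(c_α) − μ_{c_α}(1))]. Hence the difference in the lemma is at most the expectation of

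4s⁴p·2^κ + s²p + [κ > 0]·s(2^κ + 1).

For κ > 0 we have 2^κ + 1 ≤ 3(2^κ − 1). By (1), the expectation is at most 6s⁴p + s²p + 6s³p ≤ 13s⁴p. ∎

**Lemma 10.** *Assume the hypotheses of Theorem 6. Given a pattern Q with h variables and a list L of tests of the target, one can decide whether Q fits a test outside L. For error probability δ′, this takes time r^{O(1)} n^{O(h+1)} log(2/δ′).*

*Proof.* We first show that ω_α ≥ γε for every test α. The function cells determine c = c_α. Condition on all cells of A other than c, and let Y₀ ≤ Y₁ be the labels for A(c) = 0 and A(c) = 1. The conditional mean of Y·(A(c) − A′(c)) is

μ_c(0)·μ_c(1)·(Y₁ − Y₀).

Here μ_c(0) ≥ γ. The rest of the product is the conditional probability that A is covered, but would not be if c were false. This happens whenever a clause containing α is the only one to cover A. The claim follows.

Now consider the random variable

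Y·Φ_Q − Σ_{α ∈ L fitted by Q} Y·(A(c_α) − A′(c_α)).

The learner can compute it from two examples. By Lemma 9, its mean is at least 0.87γε if the answer is yes, and at most 0.13γε otherwise. Estimate the mean within γε/4 by Hoeffding's inequality. Since p ≥ 1/n, we have n ≥ 100s⁴/(γε), so the factors s and 1/(γε) are absorbed by powers of n. ∎

We call this decision procedure the *oracle*. It remains to reconstruct the tests while showing the oracle only patterns with few variables.

A *root pattern* is a test symbol applied to variables, possibly with repetitions. An *extension* of Q at a variable z replaces z by a term f(u₁,…,u_k) that is not yet a node of Q. Each u_l is a new variable, or a non-root node of Q that does not contain z. Repetitions are allowed.

There are at most r(s+j)^j extensions at z. They partition the ground atoms fitted by Q: if Q = α[K] and z stands for the hole v, then α[K ∪ {v}] is the only extension at z that fits α.

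**Lemma 11.** *Let h = min{(i+1)j, (w+j)4^{w+j}}. All tests can be found in r^{O(1)}(2s)^{O(h)} steps, using the oracle on patterns with at most h variables.*

*Proof.* Start with the root patterns that fit a test. Keep adding extensions that have at most h variables and fit a test. Counting tops shows that at most s(s+1)^h patterns are ever kept. The ground ones are tests.

A test α is found if its node set V can be reached from {root} by adding one node at a time, through tops with at most h holes. We give one such sequence for each of the two bounds.

Depth-first search gives the bound (i+1)j, since every hole is a child of a node on the stack.

For the other bound put k = w+j. Given the current top Z ≠ V, choose a top K ⊆ Z with at most w holes and a hole v ∉ Z, and add v to Z. The top K ∪ {v} has at most k holes. So every Z in this sequence is a union of tops with at most k holes each. We show that this implies |∂Z| ≤ k4^k.

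Add a sink t, with an arc to it from each node outside Z. A *separator* is a set of nodes, other than the root and t, that meets all paths from the root to t. Its *reach* is the set of nodes still reachable from the root after its removal. A minimal separator is *important* if no separator of at most the same size has a strictly larger reach under inclusion. A directed graph has at most 4^k important separators of size at most k [6, Lemma 4.2].

Let K ⊆ Z be a top with at most k holes. Then ∂K is a separator with reach K. Among the separators of size at most k whose reach contains K, choose S with maximal reach and, for that reach, of least size. Then S is important. Its reach lies in Z, so every child of a node of K that is outside Z belongs to S.

Thus ∂Z lies in the union of the important separators of size at most k. ∎

The exponential loss in w can be avoided by remembering more than is shown to the oracle.

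**Lemma 12.** *Let h = j + 2(w+j)log(2m). All tests can be found in r^{O(1)}(2s)^{O(w)} steps, using the oracle on patterns with at most h variables.*

*Proof.* It suffices to find one test outside the list L of those already found, and then to repeat. In this proof, "test" means a test outside L. If no root pattern fits a test, we are done. Otherwise we call the following procedure on one that does.

The procedure receives a pattern Q₀ that fits a nonempty set R of tests. It grows a pattern Q from Q₀ by extensions. Let K₀ be the set of gates of Q₀, seen as a top of Q. Two invariants are kept.

- The pattern Q fits every test in R.
- For each non-root node u of Q, we know a top K_u of Q with at most w+j holes such that u is a child of a node of K₀ ∪ K_u.

Initially Q = Q₀ and K_u = {root}.

If Q is ground, it is a test, and we return it. Otherwise its gates form a proper top of a test. By the width bound, Q has a top K with at most w holes, one of which is a variable z of Q. We find K by trying all sets of at most w nodes.

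For each non-root node u of Q, put

P_u = Q[K₀ ∪ K ∪ K_u].

This pattern has z as a variable and u as a node. It lies between Q₀ and Q, so the tests that it fits are exactly those in R. Ask the oracle about all extensions of P_u at z. There are two cases.

*For every u, only one extension succeeds.* Then all tests in R agree on the symbol at z, on which of its arguments are equal, and on which of them equal u, for every u. These answers determine one extension of Q that fits all of R. Replace Q by it, put K_u = K ∪ {z} for the new variables u, and continue.

*For some u, several extensions succeed.* They split R into at least two nonempty parts. Abandon Q and call the procedure on each of these extensions. Calls at recursion depth greater than log m are omitted.

At the first call |R| ≤ m, and every split has a part of at most half the size. So some call of depth at most log m meets no split and returns a test. Calls of equal depth have disjoint sets R, so there are at most m·log(2m) calls.

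Each pattern shown to the oracle has at most 2(w+j) more variables than the current Q₀. This gives the bound h. ∎

*Proof of Theorem 6.* By (1), a clause with an equation covers an example with probability at most s²p < ε. So the target has no equations. Run the algorithm of Lemma 11 or Lemma 12, whichever needs fewer variables. Implement the oracle by Lemma 10, with δ′ equal to δ divided by the bound on the number of calls. ∎

**Corollary 13 (PAC-learnability).** *Under every (p,γ)-distribution with p ≤ γε/(200s⁴), every determinate clause of size at most s can be learned with error at most ε, within the bounds of Theorem 6. The output is an equivalent clause or the empty definition. The time is polynomial at any depth if j = 2, or more generally if the width is bounded. It is always at most r^{O(1)} n^{O(√s·log 2s)} log(2/δ).*

*Proof.* Estimate the probability of a positive example within ε/4. If the estimate is below 3ε/4, output the empty definition. Otherwise apply Theorem 6 with ε/2, and output the conjunction of the tests. The time bounds follow from Lemma 5. ∎

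For an ε-irredundant definition with k clauses, Theorem 6 leaves a propositional k-term DNF in at most s attributes. For fixed k this is learnable as a k-CNF [18]. Under our assumptions, the propositional reduction of [10] thus extends from constant depth to bounded width.

The independence assumption can also be met by perturbing an arbitrary distribution. To *blur* an example, replace each constant by b copies. Each function cell on copies takes an independent uniform copy of the original value. Each test cell on copies takes the original value, and is then set to 0 independently with probability γ.

**Corollary 14 (Blurred examples).** *Take any distribution on examples with n₀ constants, and a clause without equations that covers with probability at least 2ε. Let γ ≤ 1/(2s) and b ≥ 100s⁴/(γε). Blurring changes a label with probability at most sγ. If the learner sees each example, a blurred version of it, and the label of the blurred version, then it can identify the clause within the bounds of Theorem 6, with n = bn₀.*

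*Proof.* After blurring, every term evaluates to a copy of its old value. So the label changes only if one of at most s test cells is set to 0. Positive examples keep probability at least ε.

Given the original example, the blurred one has a (1/b,γ)-distribution. The learner produces A′ by blurring the same original again. Lemma 9, and the bound ω_α ≥ γ·Pr[Y = 1] from the proof of Lemma 10, hold for each original. Hence they hold on average, and the rest of the proof is unchanged. ∎

## 4 Non-Learnability of Wide Horn Clauses

A *statistical query* learner [14] sees no examples. It submits functions ψ(A,Y) with values in [−1,1], and receives their expectations up to an adversarial error ρ ≤ 1. If it makes q ≥ 1 queries, its *cost* is q/ρ.

In this section the signature has n symbols of each kind and arity. The distribution is uniform, so p = 1/n and γ = 1/2. A *renaming* of a ground atom α keeps its graph and gives its nodes pairwise distinct symbols of the right kinds and arities. We regard each renaming as a clause with one test.

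**Theorem 15.** *Let α be any ground atom with s nodes and width w, and let n ≥ (2s)⁴. Suppose a statistical query learner predicts every renaming of α with error at most 1/4, with probability at least 1/2. Then its cost is at least n^{w/4}/16.*

We decompose the label into orthogonal parts, as is done for the leap complexity of sparse functions [1, 12]. The specific point here is that the parts correspond to tops, and that their norms are governed by the number of holes.

The *table* of a symbol is the family of values of its cells. For a set S of symbols, let H_S be the space of functions of A that depend only on the tables of S, and have mean zero in each of these tables when the others are fixed. The spaces H_S are pairwise orthogonal for ⟨φ,φ′⟩ = E[φφ′]. Write φ_S for the projection of φ to H_S.

**Lemma 16.** *Let y = 2Y−1 be the label of a renaming, and let S(K) be the set of symbols on a top K. Then y = Σ_K y_K, where K ranges over the tops, y_K ∈ H_{S(K)}, and ‖y_K‖² ≤ n^{−|∂K|}.*

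*Proof.* In this proof τ ranges over all maps of the non-root nodes to [n], injective or not. We have

y = Σ_τ (2A(c_τ(root)) − 1) ∏_{g ≠ root} [A(c_τ(g)) = τ(g)].

Write each indicator as 1/n + χ_g and expand. For a term of the expansion, let K consist of the root and the nodes that contribute χ_g.

If a non-root g ∈ K has no parent in K, then τ(g) occurs only in χ_g, and summing over it gives 0. So only tops remain. Summing out the nodes outside K ∪ ∂K leaves

y_K = n^{−|∂K|} Σ_τ (2A(c_τ(root)) − 1) ∏_{g ∈ K, g ≠ root} χ_g,

where τ is now defined on the non-root nodes of K ∪ ∂K. Each summand has exactly one centred factor from each table of S(K). Hence y_K ∈ H_{S(K)}.

Two different maps τ give different cells to some gate of K, so their summands are orthogonal. There are n^{|K|−1+|∂K|} summands, each with second moment at most n^{−(|K|−1)}. The bound on the norm follows. ∎

*Proof of Theorem 15.* By the minimality of w, there is a top Z ≠ V such that every top inside Z with a hole outside Z has at least w holes. We claim that

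|∂K| + |K∖Z| ≥ w for every top K ⊄ Z. (3)

To see this, let K′ be the set of nodes reachable from the root within K ∩ Z. It is a top inside Z, it has a hole in K∖Z, and ∂K′ ⊆ ∂K ∪ (K∖Z).

Fix the symbols on Z, and complete the renaming uniformly at random. The function y₀ = Σ_{K⊆Z} y_K does not depend on this random choice. Every top inside Z has a hole, and s ≥ 2, so

‖y₀‖² ≤ Σ_{h≥1} (s/n)^h ≤ 2s/n ≤ 1/64.

Let φ be a fixed function with ‖φ‖ ≤ 1. For any top K and any set S of symbols,

Pr[S(K) = S] ≤ (s/(n−s))^{|K∖Z|} ≤ n^{−|K∖Z|/2}.

Since Σ_S ‖φ_S‖² ≤ 1, the mean of ‖φ_{S(K)}‖ is at most n^{−|K∖Z|/4}. Lemma 16 and (3) now give

E|⟨φ, y − y₀⟩| ≤ Σ_{K⊄Z} n^{−|∂K|/2 − |K∖Z|/4} ≤ n^{−w/4} Σ_{h≥0} s^h n^{−h/4} ≤ 2n^{−w/4}. (4)

Every query has the form φ₀(A) + y·φ(A) with |φ| ≤ 1. Fix the learner's coins, and run it with the answers E[φ₀] + ⟨φ,y₀⟩. This run, including its ±1-valued hypothesis G, does not depend on the random symbols.

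By (4) and Markov's inequality, all answers are legal except with probability 2qn^{−w/4}/ρ. Error at most 1/4 requires ⟨G,y⟩ ≥ 1/2, and hence ⟨G, y − y₀⟩ ≥ 3/8. By (4), this has probability at most 6n^{−w/4}.

An adversary that gives the above answers whenever they are legal therefore holds the success probability to at most 8(q/ρ)n^{−w/4}. ∎

**Corollary 17 (Width determines the exponent).** *In the setting of this section, let n ≥ 400s⁴. The least cost of learning the renamings of α lies between n^{w/4}/16 and n^{O(w)}. So a set of atoms has renamings learnable at polynomial cost, for all such n, if and only if its widths are bounded.*

*Proof.* Apply Theorem 6 with m = 1 and γ = ε = 1/2. The distribution is known, so A′ can be averaged out. After scaling, each estimate in Lemma 10 is one statistical query with ρ = n^{−O(w)}. The lower bound is Theorem 15. ∎

## 5 Non-Learnability at Low Entropy

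Theorem 6 asks for about 4 log s bits of min-entropy in each function value. The factor 4 cannot be lowered below 1, even at width 1, unless Boolean formulas are easy to predict.

**Theorem 18.** *Fix 0 < η < 1. Suppose chain clauses of size at most s can be predicted with error 1/10, in time polynomial in n, r and s, under every (s^{η−1}, 1/2)-distribution. Then Boolean formulas can be predicted with error 1/4 in polynomial time under the uniform distribution.*

Kharitonov [15] showed that the conclusion is false if factoring Blum integers is hard.

*Proof.* Let G be a formula of size at most k in k variables, with k large. By Barrington's theorem [2], there is a sequence of at most k^c instructions, for a constant c, that moves the point 1 of {1,…,5} to 1 + G(x). Each instruction is a fixed permutation, or "swap 1 and 2 if x_l = 1". This form suffices because every permutation is a product of conjugates of that swap.

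Take six blocks B₁,…,B₆ of b constants each. The head argument is uniform in B₁, and the cells of the test symbol *final* are fair coins. We use the following unary function symbols. Every cell is independent and uniform in the indicated set.

- For each permutation π of {1,…,5}, extended by π(6) = 6, one symbol sends B_q to B_{π(q)}.
- The symbols e₁,…,e_L send each block to itself, where L = ⌈b(k + 2 ln b + 2)⌉.
- For each l ≤ k, the symbol g_l sends B₁ to B₂, B₂ to B₁ ∪ B₆, B₆ to B₁, and every other block to itself.

This is a (1/b, 1/2)-distribution.

Let R be the word e₁…e_L. Two constants of a block stay distinct under R with probability (1−1/b)^L. So, except with probability e^{−k}, the word R maps each block B_q to a single constant a_q. In that case put x_l = 1 if g_l(a₂) ∈ B₁, and x_l = 0 otherwise. These bits are independent and uniform.

If x_l = 1, the word Rg_l exchanges blocks 1 and 2. If x_l = 0, it moves the blocks along the cycle 1 → 2 → 6 → 1. Hence (Rg_l)³ performs the conditional swap on the first five blocks.

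Translate the instructions in this way, and append R. The resulting chain clause has label final(a_{1+G(x)}). Put b = k^C for a fixed integer C ≥ (c+2)/η. For large k the clause has size at most s = bk^{c+2}, and 1/b ≤ s^{η−1}.

Given a uniform x and the value G(x), we can produce a labelled example. We draw g_l(a₂) from B₁ or B₆ according to x_l, and all other cells as specified. The simulation is exact except with probability e^{−k} per example, so we can run the assumed learner.

To predict G(x), draw an example for x in which R collapses the blocks and final(a₁) ≠ final(a₂). Then read G(x) off the predicted label. The conditioning event has probability at least (1−e^{−k})/2 and is independent of x. So the error is at most 1/4. ∎

## 6 Conclusion

When facts are independent and function values have enough entropy, depth is no obstacle to learning determinate clauses. In particular, the chain clauses behind Kietz's PSPACE-hardness theorem become learnable in polynomial time. The parameter that takes the place of depth is width. It is at most the number of registers needed to evaluate a test, it is always O(√s), and it determines the statistical query exponent of every shape of test up to a constant factor.

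These results are distribution-specific and leave the worst-case bounds of [16, 7, 8] intact. For a fixed distribution they guarantee error only down to about s⁴p/γ. The lower bound for width is proved only for statistical query learners. We leave open the exact entropy threshold, which for constant γ and ε lies between log s and 4 log s to first order if factoring is hard. We also leave open whether a similar method applies to nondeterminate clauses.
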